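\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\Oh}{\mathcal O}
\newcommand{\fmin}{f^{\min}}

\title{Greedy block descent with the complexity of cubic Newton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study block coordinate descent with greedy (Gauss-Southwell) selection for a non-convex function of $n$ variables whose Hessian is Lipschitz continuous. Cristofari proved that a greedy block cubic Newton method makes the full gradient smaller than $\epsilon$ within $\Oh(\epsilon^{-2})$ iterations, provided that the Hessian is bounded on the initial level set. For every block size $q\ge2$, we lower this bound to $\Oh(\epsilon^{-3/2})$ and remove the boundedness assumption. The new method obeys the same greedy rule, never increases the objective, evaluates one gradient and one block Hessian per iteration, and does not use the Lipschitz constant. The leading term of its complexity is $(n/q)\min\{q,n/q\}^{1/3}\epsilon^{-3/2}$. We also prove that every block descent method with $q\le n/2$ needs $\Omega((n/q)\epsilon^{-3/2})$ iterations, and that every greedy descent method with $q=1$ needs $\Omega(\epsilon^{-2})$ iterations. Hence the optimal exponent of greedy descent is $2$ for single variables and $3/2$ for larger blocks.

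\section{Introduction}\label{sec:intro}
A block coordinate descent method changes a few variables at a time and does not let the objective increase. Its blocks may be visited cyclically, drawn at random, or selected greedily from the size of the partial derivatives~\cite{nutini}. When the Hessian is Lipschitz continuous, the natural benchmark is the cubic Newton method. It updates all variables at once and finds a point with $\norm{\nabla f(x)}<\epsilon$ in $\Oh(\epsilon^{-3/2})$ iterations~\cite{np}, which is the best possible dimension-free rate for this class~\cite{cdhs}.

The known block versions of cubic Newton attain the exponent $3/2$ only in a restricted sense. With cyclic selection, Amaral et al.~\cite{amaral} obtain it for the gradient of the updated block, and obtain $\Oh(\epsilon^{-3})$ for the full gradient. Podorozhny~\cite{podorozhny} obtains it for the full gradient when $\epsilon$ exceeds a threshold set by the coupling between blocks. With random selection, Zhao, Lucchi and Doikov~\cite{zhao} prove $\Oh(\epsilon^{-2})$ for a fixed block size and reach $3/2$ by letting the blocks grow. Cartis, Shao and Tansley~\cite{cst} reach $3/2$ in small random subspaces for functions of low rank.

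Our starting point is the Inexact Block Cubic Newton (IBCN) method of Cristofari~\cite{cristofari}, which uses greedy selection. When the Hessian is bounded on the initial level set, IBCN takes $\Oh(\epsilon^{-3/2})$ iterations for the gradient of the updated block and $\Oh(\epsilon^{-2})$ iterations for the full gradient. We ask whether greedy block descent can close this gap.

The difficulty lies in descent and in the greedy rule. Without these two requirements, one could collect the Hessian block by block and then execute a full cubic Newton step one block at a time. In a narrow valley, however, the intermediate points of such a step go uphill. We will see that this obstacle cannot be overcome with blocks of one variable, and that it can with blocks of two.

\subsection{Main contributions}
Let $L$ be the Lipschitz constant of the Hessian, $\Delta$ the initial objective gap, $q$ the maximum block size, and $\mu=\min\{q,n/q\}$. We introduce the \textit{Level Block Cubic Newton} (LBCN) method and prove the following results, which Table~\ref{tab:lit} compares with earlier ones.
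\begin{itemize}
\item For every $q\ge2$, LBCN is a greedy block descent method that makes the \textit{full gradient} smaller than $\epsilon$ in $\Oh(\epsilon^{-3/2})$ iterations (Theorem~\ref{th:main}). The Hessian may be unbounded and $L$ may be unknown. If the initial guess for $L$ is not an overestimate, the leading term is $(n/q)\mu^{1/3}\sqrt L\,\Delta\,\epsilon^{-3/2}$.
\item For $q\le n/2$, every block descent method needs $\Omega((n/q)\sqrt L\,\Delta\,\epsilon^{-3/2})$ iterations, even if it knows $f$ completely (Theorem~\ref{th:lower}). So our exponent is optimal. The whole leading term is optimal when $q$ or $n/q$ is bounded.
\item With $q=1$, or with blocks taken from a fixed partition, every greedy descent method needs $\Omega(\epsilon^{-2})$ iterations (Theorem~\ref{th:single}). So the bound of~\cite{cristofari} is sharp in $\epsilon$ for IBCN, and our condition $q\ge2$ is necessary.
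\end{itemize}

\begin{table}[h]
\centering
\caption{Iterations of block descent methods to obtain $\norm{\nabla f(x_k)}<\epsilon$, for fixed $n$ and $q$.}\label{tab:lit}
\begin{tabular}{lccl}
\hline
Block selection & Upper bound & Lower bound & Reference\\
\hline
cyclic & $\Oh(\epsilon^{-3})$ & & \cite{amaral}\\
random & $\Oh(\epsilon^{-2})$ & & \cite{zhao}\\
greedy & $\Oh(\epsilon^{-2})$ & & \cite{cristofari}\\
greedy, $q\ge2$ & $\Oh(\epsilon^{-3/2})$ & & Theorem~\ref{th:main}\\
arbitrary, $q\le n/2$ & & $\Omega(\epsilon^{-3/2})$ & Theorem~\ref{th:lower}\\
greedy, $q=1$ & & $\Omega(\epsilon^{-2})$ & Theorem~\ref{th:single}\\
\hline
\end{tabular}
\end{table}

LBCN moves along level surfaces of $f$ in order to enlarge the gradient. This idea is known as teleportation~\cite{teleport,mishkin}. Here it is carried out by greedy block steps with a guaranteed gain. LBCN also reuses an old Hessian, following Doikov, Chayti and Jaggi~\cite{lazy}. The cube root in our bound comes from using that matrix as a preconditioner. Adil, Bullins, Sidford and Zhang~\cite{adil} used this device to obtain $\tilde\Oh(n^{1/3}\epsilon^{-3/2})$ gradient evaluations with unrestricted steps; see~\cite{mokhtari} and its references for versions without logarithms.

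Our results count iterations and evaluations of $f$ and its derivatives. LBCN performs more linear algebra than IBCN, takes $\epsilon$ as an input, and has large absolute constants. We make no claim about its running time in practice.

Section~\ref{sec:prel} fixes the setting and Section~\ref{sec:alg} defines the method. Section~\ref{sec:conv} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries and notations}\label{sec:prel}
Norms are Euclidean for vectors and spectral for matrices. Our only assumptions on $f\colon\R^n\to\R$ are
\begin{equation}\label{eq:ass}
f(x)\ge\fmin,\qquad \norm{\nabla^2f(x)-\nabla^2f(y)}\le L\norm{x-y}\qquad\forall x,y\in\R^n .
\end{equation}
We write $\Delta=f(x_0)-\fmin$ and $B_0=\norm{\nabla^2f(x_0)}$. We use the standard estimates~\cite[Lemma 1]{np}
\begin{equation}\label{eq:taylor}
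\begin{gathered}
\norm{\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s}\le\tfrac L2\norm s^2,\\
\abs{f(x+s)-f(x)-\nabla f(x)^Ts-\tfrac12s^T\nabla^2f(x)s}\le\tfrac L6\norm s^3 .
\end{gathered}
\end{equation}

For $\I\subseteq\{1,\dots,n\}$, let $\nabla_\I f$ and $\nabla^2_\I f$ be the corresponding subvector of the gradient and principal submatrix of the Hessian. At iteration $k$, a \textit{$q$-block descent method} chooses a block $\I_k$ with $\abs{\I_k}\le q$ and a trial step $s_k\in\R^n$ supported on $\I_k$. It then sets $x_{k+1}\in\{x_k,x_k+s_k\}$ so that $f(x_{k+1})\le f(x_k)$. The method is \textit{$\theta$-greedy} if it satisfies the rule of~\cite{cristofari},
\begin{equation}\label{eq:greedy}
\norm{\nabla_{\I_k}f(x_k)}\ge\theta\norm{\nabla f(x_k)}\qquad\forall k\ge0 .
\end{equation}
An iteration of our method evaluates at most $\nabla^2_{\I_k}f(x_k)$, $f(x_k+s_k)$ and $\nabla f(x_k+s_k)$. This is the information used by a successful iteration of IBCN. We count all iterations, including those that only collect information and leave $x_k$ unchanged.

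Constants hidden in $\Oh(\cdot)$ are absolute. The method uses three absolute constants: $c=1/48000$, a constant $C_1$ given by Proposition~\ref{prop:cycle}, and a sufficiently small $\chi\in(0,1)$. The constant $\chi$ is fixed last, at the end of the proof of Theorem~\ref{th:main}. In the proofs up to that point, neither $C_1$ nor the hidden constants depend on $\chi$.

\section{The Level Block Cubic Newton (LBCN) method}\label{sec:alg}
In Sections~\ref{sec:alg} and~\ref{sec:conv} we assume $2\le q\le n$. The method stops at the first iterate with $\norm{\nabla f(x_k)}<\epsilon$.

\subsection{Block selection}
Partition the variables into $N=\lceil n/\lfloor q/2\rfloor\rceil\le4n/q$ \textit{groups} of size at most $\lfloor q/2\rfloor$, so that any two groups fit in a block. Let $u_{[j]}\in\R^n$ agree with $u$ on group $j$ and vanish elsewhere. We call a vector \textit{simple} if it is supported on one group. Define
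\[
\Gamma(x)=\max_j\norm{\nabla f(x)_{[j]}}\ge\frac{\norm{\nabla f(x)}}{\sqrt N},\qquad \theta=\frac1{4\sqrt N}\ge\frac18\sqrt{\frac qn}.
\]
A group attaining the maximum is called \textit{leading}. A block satisfies~\eqref{eq:greedy} whenever it contains a group on which the gradient has norm at least $\Gamma(x)/4$. Note that blocks of size $q$ cannot guarantee any $\theta>\sqrt{q/n}$.

\begin{proposition}\label{prop:hess}
Given $x$ and $r>0$, a symmetric matrix $\tilde H$ with $\norm{\tilde H-\nabla^2f(x)}\le Lr/2$ can be computed in $\Oh(N\mu)$ iterations that satisfy~\eqref{eq:greedy} and do not change $x$.
\end{proposition}
\begin{proof}
Suppose that $q<4$ or $q\le n/q$, so that $n=\Oh(N\mu)$. For each variable, take the block made of that variable and a leading group, and compute a forward difference of the gradient with spacing $r/\sqrt n$. By~\eqref{eq:taylor}, each column has error at most $Lr/(2\sqrt n)$. The error in Frobenius norm is thus at most $Lr/2$, also after symmetrization.

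Otherwise, split the variables into $\Oh(n/q)$ sets of size at most $\lfloor q/4\rfloor$. For each pair of sets, read the block Hessian on their union with a leading group. This gives $\nabla^2f(x)$ in $\Oh((n/q)^2)=\Oh(N\mu)$ iterations.
\end{proof}

\subsection{Merit function and cycles}\label{sec:cycle}
Given an estimate $\sigma$ of $L$, set
\[
r=\chi\sqrt{\epsilon/\sigma},\qquad \Psi(x)=f(x)-r\max\{\Gamma(x),\epsilon\}.
\]
The merit function $\Psi$ rewards a large gradient, for the following reason. On the floor of a narrow valley, only very short block steps avoid going uphill. On its wall, a move in the leading group can offset the increase caused by a much longer move in a second group.

The iterations are arranged in \textit{cycles}. A cycle starts from a point $\bar x$ and sets $\bar\gamma=\max\{\Gamma(\bar x),\epsilon\}$. It has two phases.
\begin{itemize}
\item \textit{Descent phase.} At the current point $x$, with $g=\nabla f(x)$, choose $j$ maximizing
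\begin{equation}\label{eq:score}
\norm{g_{[j]}}^2-\frac{\epsilon^2}{2r^2}\norm{(x-\bar x)_{[j]}}^2
\end{equation}
and set $\bar w=g_{[j]}/\norm{g_{[j]}}$. If $\bar w^T\nabla^2f(x)\bar w\le\bar\gamma/(4r)$, move to $x-(r/\bar\gamma)g_{[j]}$ and repeat. Otherwise, keep $\bar w$ and enter the second phase.
\item \textit{Boost phase.} Repeatedly apply the \textit{boost} defined in Subsections~\ref{sec:model}--\ref{sec:update}. Its purpose is to increase $\Gamma$ without increasing $f$.
\end{itemize}
After each descent step and each boost, the cycle ends with \textit{success} if
\begin{equation}\label{eq:success}
\Psi(x)\le\Psi(\bar x)-c\,\epsilon r .
\end{equation}

\subsection{Local model}\label{sec:model}
A boost starts from a point $x$. It uses $\bar\gamma$, $\bar w$, a symmetric matrix $\tilde H$ and an integer $\ell\ge1$. Let $\gamma=\Gamma(x)$, and let $v=\nabla f(x)_{[j]}/\gamma$ for a leading group $j$. Every block used in the boost consists of the group of $v$ and at most one other group. We spend one iteration to read $v^T\nabla^2f(x)v$, and rescale the problem by
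\[
b=\max\Bigl\{v^T\nabla^2f(x)v,\frac{\bar\gamma}{400r}\Bigr\},\quad a=\frac\gamma b,\quad
\phi(u)=\frac{f(x+au)-f(x)}{\gamma a},\quad \tau=\frac\epsilon\gamma,\quad \xi=\frac{\sigma a^2}\gamma .
\]
Moving to $u$ means moving to $x+au$. We have $\nabla\phi(u)=\nabla f(x+au)/\gamma$ and $\nabla^2\phi(u)=\nabla^2f(x+au)/b$. In particular, $v^T\nabla\phi(0)=1$ and $\norm{\nabla\phi(0)_{[j]}}\le1$ for all $j$.

The boost maintains a subspace $V$ with an orthonormal basis of simple vectors $w_1=v,w_2,\dots$. Hence $u\in V$ implies $u_{[j]}\in V$ for all $j$. To \textit{add} a vector $u$ to $V$, we orthonormalize its pieces $u_{[j]}$ against the basis, which keeps them simple. Each new basis vector is \textit{probed} by one iteration that stays at $x$ and computes
\[
h_i=\sqrt n\,\bigl(\nabla\phi(w_i/\sqrt n)-\nabla\phi(0)\bigr).
\]
In $h_1$, we replace the component along $v$ by the known value $v^T\nabla^2\phi(0)v$. We then define
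\[
Hw_i=h_i+\sum_{l<i}\bigl(w_i^THw_l-w_l^Th_i\bigr)w_l .
\]
These products satisfy $w_l^THw_i=w_i^THw_l$, and they do not change when $V$ grows. The method multiplies $H$ only by vectors of $V$. For the analysis, we extend $H$ to the symmetric matrix whose quadratic form agrees with that of $\nabla^2\phi(0)$ on the orthogonal complement of the final $V$. Let
\[
Q(u)=\nabla\phi(0)^Tu+\tfrac12u^THu,\qquad \bar g=\nabla Q(-v),\qquad \bar Q(s)=Q(s-v)-Q(-v)=\bar g^Ts+\tfrac12s^THs .
\]

We start with $V=\operatorname{span}\{v,\bar w\}$. Initially and after each enlargement of $V$, we try two \textit{shortcuts}, each of which ends the boost in one step.
\begin{itemize}
\item[(S1)] If $\norm{\bar g_{[j]}}\ge2$ for some $j$, move to $-v$.
\item[(S2)] Otherwise, if a simple unit vector $w\in V$ has $\abs{w^THw}\ge64$, move to $-v+4w/(w^THw)$.
\end{itemize}

\subsection{Computation of a target}\label{sec:target}
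Set
\[
\rho=\frac1{300},\qquad \delta=2c\min\{1,\tau\},\qquad \Lambda=\frac{2\delta}{\rho^2}=\frac{15}2\min\{1,\tau\}.
\]
Let $s^*$ be a global minimizer of $\bar Q$ over $\{s\in V:\norm s\le\rho\}$, and let $\Pi$ be the orthogonal projector onto $V$. By the optimality conditions of the trust-region problem~\cite[Corollary 7.2.2]{cgt}, there is $\nu\ge0$ such that
\begin{equation}\label{eq:tr}
H+\nu I\succeq0\text{ on }V,\qquad \Pi\nabla\bar Q(s^*)+\nu s^*=0,\qquad \nu(\rho-\norm{s^*})=0 .
\end{equation}
We call $V$ \textit{flat} if $\bar Q(s^*)>-\delta$. A \textit{target} $s\in V$ is computed in one of two ways.
\begin{itemize}
\item \textit{Case $\tau>1$.} If $V$ is not flat, return $s^*$. Otherwise, let $s$ minimize $F(s)=\bar Q(s)+\Lambda\norm s^2$ over $V$. If $\norm{\nabla F(s)}\le\tau/4$, return $s$. If not, add the largest piece $\nabla F(s)_{[j]}$ to $V$ and repeat.
\item \textit{Case $\tau\le1$.} Let $G=\tilde H/b$, $\omega=1000\ell^2\tau$ and $M=G_++\omega I$, where $G_+$ is $G$ with its negative eigenvalues replaced by zero. Add to $V$ an eigenvector for the smallest eigenvalue of $G$ and the vectors $(M^{-1}H)^iM^{-1}\bar g$, $i=0,\dots,6\ell$. If $V$ is not flat, return $s^*$. Otherwise, return a minimizer of $\norm{\nabla\bar Q(s)}$ over $\{s\in V:\norm s\le3\rho\}$.
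\end{itemize}
The first procedure is a fully corrective greedy scheme, as in~\cite{ssz}. The second is a preconditioned Krylov scheme, as in~\cite{gltr}.

\subsection{Block update}\label{sec:update}
Let $s$ be the target and $e=\Pi\nabla\bar Q(s)+\nu s$. Order the nonzero pieces $s_{[j]}$ as $d_1,\dots,d_p$ so that the partial sums $y_i=d_1+\dots+d_i$, with $y_0=0$, satisfy
\begin{equation}\label{eq:order}
(\nabla\bar Q(y_{i-1})-e)^Td_i\le0,\qquad i=1,\dots,p .
\end{equation}
Start from $u_0=0$. At $u_{i-1}$, consider the cubic model
\[
m_i(h)=\nabla\phi(u_{i-1})^Th+\tfrac12h^T\nabla^2\phi(u_{i-1})h+\tfrac\xi6\norm h^3
\]
on the block formed by the groups of $v$ and $d_i$. Up to scaling, this is the model of IBCN with parameter $\sigma$. Instead of minimizing it, we look for an approximate zero. Namely, we use bisection to find $\beta_i$ with
\begin{equation}\label{eq:beta}
\abs{\beta_i}\le6\norm{d_i},\qquad -\xi\norm{d_i}^3\le m_i(d_i+\beta_iv)\le0,
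\end{equation}
and move to $u_i=u_{i-1}+d_i+\beta_iv$. If $\Gamma(x+au_i)\ge2\gamma$, the boost ends at once. If this never happens, it ends at $u_p$ when $V$ is not flat. When $V$ is flat, it makes one more step, along $v$, from $u_p$ to $s-v$.

\subsection{The complete scheme}
Since $\sigma$ may be too small, we add safeguards. A cycle ends with \textit{failure}, and the offending move is not made, in any of the following events:
\begin{itemize}
\item the next block would violate~\eqref{eq:greedy};
\item the next move would increase $f$ or lead farther than $C_1r$ from $\bar x$;
\item $m_i(d_i+\beta v)$ does not have opposite signs at $\beta=\pm6\norm{d_i}$;
\item $C_1N\ell$ iterations have been used without success.
\end{itemize}
With these safeguards, Algorithm~\ref{alg:lbcn} is a $\theta$-greedy $q$-block descent method for every $\sigma_0>0$.

\begin{algorithm}[h]
\caption{Level Block Cubic Newton (LBCN) method}\label{alg:lbcn}
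\begin{algorithmic}[1]
\State Given $x_0\in\R^n$, $\epsilon>0$ and $\sigma_0>0$, set $\sigma=\sigma_0$ and $\ell=\lceil\mu^{1/3}\rceil$
\Loop \Comment{one \textit{round}; stop as soon as $\norm{\nabla f(x_k)}<\epsilon$}
\State set $r=\chi\sqrt{\epsilon/\sigma}$ and compute $\tilde H$ at the current point by Proposition~\ref{prop:hess}
\If{the previous round used the same $\sigma$ and $\norm{\tilde H-\tilde H_{\text{previous}}}>(C_1+1)\ell^2\sigma r$}\label{line:test}
\State double $\sigma$
\Else
\State run cycles until $\ell^2$ of them have succeeded or one has failed
\State if a cycle has failed, double $\sigma$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
We analyze one boost, then one cycle, and finally the whole method.

\subsection{Progress of a boost}
In this subsection we assume that $\sigma\ge L$ and that the data of the boost satisfy
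\begin{equation}\label{eq:input}
\norm{\nabla f(x)}\ge\epsilon,\quad \bar\gamma\ge\max\{\epsilon,\gamma/2\},\quad
\bar w^T\nabla^2f(x)\bar w\ge\frac{\bar\gamma}{5r},\quad \norm{\tilde H-\nabla^2f(x)}\le\frac{\ell^2\epsilon}r .
\end{equation}
The first condition gives $\tau\le\sqrt N$. Since $a\le400r\gamma/\bar\gamma$ and $\sigma r^2=\chi^2\epsilon$, the second gives
\begin{equation}\label{eq:xi}
\xi\le400^2\chi^2\,\epsilon\gamma/\bar\gamma^2=\Oh(\chi^2)\min\{1,\tau\}.
\end{equation}
So, for small $\chi$, each term $\Oh(\xi)$ below is an arbitrarily small fraction of $\delta$. We first check that $Q$ is an accurate model.

\begin{lemma}\label{lem:model}
The Hessian of $\phi$ is $\xi$-Lipschitz and $\norm{H-\nabla^2\phi(0)}\le\xi$. For $\norm u\le8$,
\[
\abs{\phi(u)-Q(u)}+\norm{\nabla\phi(u)-\nabla Q(u)}+\norm{\nabla^2\phi(u)-H}=\Oh(\xi).
\]
\end{lemma}
\begin{proof}
The Lipschitz constant is at most $La/b\le\xi$. By~\eqref{eq:taylor}, $\norm{h_i-\nabla^2\phi(0)w_i}\le\xi/(2\sqrt n)$, and the correction of $h_1$ does not increase this error. Write $H-\nabla^2\phi(0)$ in an orthonormal basis extending $w_1,w_2,\dots$. Every column of its lower triangular part has norm at most $\xi/(2\sqrt n)$, so its Frobenius norm is at most $\xi$. The last claim follows from~\eqref{eq:taylor}.
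\end{proof}

\begin{lemma}\label{lem:short}
A shortcut decreases $f$ and leads to a point where $\Gamma\ge3\gamma/2$. If no shortcut applies, then $v^THv=1$, $Q(-v)=-1/2$, and
\begin{equation}\label{eq:tame}
\abs{v^THd}\le3\norm d,\qquad \abs{d^THd}\le64\norm d^2\qquad\text{for all simple }d\in V .
\end{equation}
\end{lemma}
\begin{proof}
By the choice of $b$, we have $v^THv\le1$, and so $Q(-v)=-1+\frac12v^THv\le-\frac12$. In (S2), let $\lambda=w^THw$ and $u=-v+4w/\lambda$. Since $\abs{\bar g^Tw}<2$,
\[
Q(u)\le-\tfrac12+16/\abs\lambda\le-\tfrac14,\qquad w^T\nabla Q(u)=\bar g^Tw+4\ge2 .
\]
Thus both shortcuts reach a point $u$ with $\norm u\le2$, $Q(u)\le-1/4$ and $\max_j\norm{\nabla Q(u)_{[j]}}\ge2$. Lemma~\ref{lem:model} gives the first claim.

If $v^THv<1$, then $b=\bar\gamma/(400r)$. In that case~\eqref{eq:input} gives $\bar w^TH\bar w\ge80-\xi\ge64$, and a shortcut applies. Finally, $Hv=\nabla\phi(0)-\bar g$, so~\eqref{eq:tame} holds when neither (S1) nor (S2) applies.
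\end{proof}

The next result says that the target either lowers $\bar Q$ by $\delta$ or is almost stationary for it.

\begin{lemma}\label{lem:target}
The boost makes $\Oh(N/\tau^2)$ probes if $\tau>1$, and $\Oh(N\ell)$ probes if $\tau\le1$. If no shortcut applies, then $\norm s\le1/100$ and $\norm e\le1$. If moreover $V$ is flat, then $\norm{\nabla\bar Q(s)}\le\tau/2$.
\end{lemma}
\begin{proof}
If the final $V$ is not flat, then $s=s^*$ and $e=0$. Now consider any flat $V$. By~\eqref{eq:tr}, $s^*$ minimizes $\bar Q+\frac\nu2\norm\cdot^2$ over $V$, with value $\bar Q(s^*)+\frac\nu2\rho^2$. This value is at most $0$, and $\bar Q(s^*)>-\delta$. Hence
\begin{equation}\label{eq:flat}
\nu\le\Lambda,\qquad \bar Q(z)+\tfrac\Lambda2\norm z^2\ge-\delta\quad\forall z\in V .
\end{equation}

Let $\tau>1$, so that $\Lambda=15/2$ and $\Lambda\rho=1/40$. While $V$ is flat, $F(z)\ge\frac\Lambda2\norm z^2-\delta$ on $V$. Its minimizer $s$ therefore exists, with $F(s)\in[-\delta,0]$ and $\norm s\le\rho$. A piece $d$ added to $V$ has $\norm d^2\ge\tau^2/(16N)$. Unless a shortcut then applies, \eqref{eq:tame} gives $d^T(H+2\Lambda I)d\le79\norm d^2$, so that
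\[
F(s-d/79)\le F(s)-\norm d^2/158 .
\]
The number of probes is thus $\Oh(1+N/\tau^2)=\Oh(N/\tau^2)$. If the procedure returns with $V$ flat, then $\norm{\nabla\bar Q(s)}\le\tau/4+2\Lambda\rho\le\tau/2$. Also $\Pi\nabla F(s)=0$, so $e=(\nu-2\Lambda)s$ and $\norm e\le1/20$.

Let $\tau\le1$. We add $\Oh(\ell)$ vectors, each at the cost of at most $N$ probes. For flat $V$, the bound $\norm{\nabla\bar Q(s)}\le\tau/2$ is derived from~\eqref{eq:flat} in Appendix~\ref{app:krylov}. It gives $\norm e\le\tau/2+3\Lambda\rho\le1$.
\end{proof}

We now show that the target can be approached one piece at a time with only a small rise of the model. No bound on $\norm H$ is needed.

\begin{lemma}\label{lem:order}
Suppose that no shortcut applies. Then the pieces can be chosen one after another so that~\eqref{eq:order} holds, and $\bar Q(y_i)\le1/50$ for all $i$.
\end{lemma}
\begin{proof}
Let $d=s-y_{i-1}\in V$ be the sum of the pieces not yet chosen. Since $d$ and $y_{i-1}$ have disjoint supports, $s^Td=\norm d^2$. Therefore, by~\eqref{eq:tr},
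\[
(\nabla\bar Q(y_{i-1})-e)^Td=(-Hd-\nu s)^Td=-d^T(H+\nu I)d\le0 .
\]
So one of the remaining pieces satisfies~\eqref{eq:order}. This argument is valid for every $\sigma$. By~\eqref{eq:tame}, that piece gives $\bar Q(y_i)\le\bar Q(y_{i-1})+e^Td_i+32\norm{d_i}^2$. Summing and using the orthogonality of the pieces, we get $\bar Q(y_i)\le e^Ty_i+32\norm{y_i}^2\le1/50$.
\end{proof}

\begin{proposition}\label{prop:boost}
The boost is well defined, satisfies~\eqref{eq:greedy}, never increases $f$, and stays within distance $3200\,r\gamma/\bar\gamma$ of $x$. It takes $\Oh(N\gamma^2/\epsilon^2)$ iterations if $\gamma<\epsilon$, and $\Oh(N\ell)$ iterations otherwise. Its last point $x^+$ satisfies
\[
\norm{\nabla f(x^+)}<\epsilon\qquad\text{or}\qquad\Gamma(x^+)\ge\gamma+c\min\{\gamma,\epsilon\}.
\]
\end{proposition}
\begin{proof}
The iteration count follows from Lemma~\ref{lem:target} and $p\le\dim V$. Probes and shortcuts are made from $x$ with a leading group in the block, so they satisfy~\eqref{eq:greedy}. By Lemma~\ref{lem:short}, we may assume that no shortcut applies.

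Write $u_i=y_i-v+\alpha_iv$ and $P_i=v^T\nabla Q(u_i)$. We show by induction that every $u_i$ reached by the boost satisfies
\begin{equation}\label{eq:ind}
0\le\alpha_i\le5,\qquad P_i\ge0.9,\qquad \phi(u_i)\ge-116\,\xi\sum_{l\le i}\norm{d_l}^3\ge-\xi .
\end{equation}
The last inequality holds because $\sum_l\norm{d_l}^3\le\norm s^3\le10^{-6}$. For $i=0$, we have $\alpha_0=P_0=1$ and $\phi(u_0)=0$.

Assume that~\eqref{eq:ind} holds for $i-1$ and that the boost has not ended. Then $\norm{u_{i-1}}\le7$, all pieces of $\nabla\phi(u_{i-1})$ have norm less than $2$, and $v^T\nabla\phi(u_{i-1})\ge0.9-\Oh(\xi)\ge1/2$. So any block containing the group of $v$ satisfies~\eqref{eq:greedy} at this point.

The linear term of $m_i(d_i+\beta v)$ is at least $\norm{d_i}$ for $\beta=6\norm{d_i}$, and at most $-\norm{d_i}$ for $\beta=-6\norm{d_i}$. By~\eqref{eq:tame} and Lemma~\ref{lem:model}, at both values the sum of the other terms has absolute value at most
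\[
\bigl(\tfrac12(64+36+36)+\Oh(\xi)\bigr)\norm{d_i}^2<\norm{d_i}.
\]
Hence $m_i$ changes sign, and bisection satisfies~\eqref{eq:beta} in finitely many steps, with no further evaluation of $f$. The step has length at most $7\norm{d_i}$, so $\norm{u_i}\le8$. By~\eqref{eq:taylor} and~\eqref{eq:beta},
\[
-\bigl(1+7^3/3\bigr)\xi\norm{d_i}^3\le\phi(u_i)-\phi(u_{i-1})\le0 .
\]
This proves descent and the third claim in~\eqref{eq:ind}. In particular, $Q(u_i)\ge-\Oh(\xi)$.

Since $v^THv=1$, we have $Q(y_i-v)=Q(u_i)-\alpha_iP_i+\alpha_i^2/2$. We also have $Q(y_i-v)=\bar Q(y_i)-1/2$. Together these give
\begin{equation}\label{eq:energy}
P_i^2-(P_i-\alpha_i)^2=1-2\bar Q(y_i)+2Q(u_i)\ge1-2\bar Q(y_i)-\Oh(\xi).
\end{equation}
By Lemma~\ref{lem:order}, the right-hand side is at least $0.9$. Moreover, $\abs{P_i-P_{i-1}}=\abs{v^THd_i+\beta_i}\le0.09$ and $0.9\le P_{i-1}\le2+\Oh(\xi)$, so $0<P_i\le2.5$. Then~\eqref{eq:energy} yields $P_i\ge0.9$ and $0\le\alpha_i\le2P_i\le5$. This completes the induction.

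If the boost ends because $\Gamma\ge2\gamma$, the conclusion holds. Otherwise, suppose first that $V$ is not flat. Then $\bar Q(y_p)\le-\delta$, and~\eqref{eq:energy} gives $P_p^2\ge1+2\delta-\Oh(\xi)$. By~\eqref{eq:xi} and Lemma~\ref{lem:model},
\[
\Gamma(x^+)/\gamma\ge v^T\nabla\phi(u_p)\ge1+\delta/2=1+c\min\{1,\tau\}.
\]
Suppose next that $V$ is flat. The last step satisfies~\eqref{eq:greedy} for the same reason as the previous ones. It is a descent step, since $\phi(s-v)\le-\frac12+\frac1{50}+\Oh(\xi)\le-\xi\le\phi(u_p)$. By Lemma~\ref{lem:target}, $\norm{\nabla\phi(s-v)}\le\tau/2+\Oh(\xi)<\tau$, that is, $\norm{\nabla f(x^+)}<\epsilon$.

All points visited have $\norm u\le8$, and $8a\le3200\,r\gamma/\bar\gamma$.
\end{proof}

\subsection{Progress of a cycle}
The following result fixes the constant $C_1$ used by the safeguards.

\begin{proposition}\label{prop:cycle}
There is an absolute constant $C_1$ such that the following holds for all sufficiently small $\chi$ and all integers $\ell\ge1$. If $\sigma\ge L$ and $\norm{\tilde H-\nabla^2f(\bar x)}\le\ell^2\epsilon/(2r)$, then the cycle started at $\bar x$ does not fail.
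\end{proposition}
\begin{proof}
We run the cycle without safeguards. We show that it is well defined, greedy and monotone, that it takes $\Oh(N\ell)$ iterations, and that it stays within distance $\Oh(r)$ of $\bar x$. Note that, if $f(x)\le f(\bar x)$ and~\eqref{eq:success} does not hold, then $\Gamma(x)<\bar\gamma+c\epsilon\le2\bar\gamma$.

\textit{Descent phase.} Consider a step from $x$ to $x^+$. Let $\eta=\norm{g_{[j]}}\le2\bar\gamma$, and let $t=r\eta/\bar\gamma$ be the step length. Then $t\,\bar w^T\nabla^2f(x)\bar w\le\eta/4$ and $Lt^2\le2\chi^2\eta$. By~\eqref{eq:taylor},
\begin{equation}\label{eq:desc}
f(x)-f(x^+)\ge\tfrac34\eta t,\qquad \Gamma(x^+)\ge\bar w^T\nabla f(x^+)\ge\tfrac12\eta .
\end{equation}

Suppose that $\Gamma(\bar x)\ge\epsilon$. At $\bar x$, rule~\eqref{eq:score} selects a leading group, so $\eta=\bar\gamma$ and $t=r$. If the step is taken, \eqref{eq:desc} gives $\Psi(x^+)\le\Psi(\bar x)-\bar\gamma r/4$, and the cycle succeeds. If not, the boost phase starts at $\bar x$.

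Suppose that $\Gamma(\bar x)<\epsilon$. Then $\bar\gamma=\epsilon$ and $\Psi(x)-\Psi(\bar x)\le f(x)-f(\bar x)$. So $f(\bar x)-f(x)<c\epsilon r$ until the cycle succeeds. We claim that
\begin{equation}\label{eq:drift}
\norm{x-\bar x}^2\le(6r/\epsilon)\bigl(f(\bar x)-f(x)\bigr)
\end{equation}
throughout the phase. If this holds before a step, then $\norm{x-\bar x}\le r$. The quantities~\eqref{eq:score} then sum to at least $\norm g^2-\epsilon^2/2\ge\norm g^2/2$. So the selected group satisfies
\[
\eta^2\ge\norm g^2/(2N),\qquad \norm{(x-\bar x)_{[j]}}\le\sqrt2\,t .
\]
By the second inequality, $\norm{x-\bar x}^2$ grows by at most $4t^2=(4r/\epsilon)\eta t$, and~\eqref{eq:desc} preserves~\eqref{eq:drift}. The first inequality gives~\eqref{eq:greedy} and a decrease of $f$ by at least $3\epsilon r/(8N)$ per step. Hence the phase takes $\Oh(N)$ iterations and stays within distance $3r$ of $\bar x$.

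\textit{Boost phase.} Let $\gamma_1,\gamma_2,\dots\le2\bar\gamma$ be the values of $\Gamma$ at the start of the boosts. Consider an initial sequence of boosts that all satisfy~\eqref{eq:input}, and apply Proposition~\ref{prop:boost} to them. If $\gamma_i\ge\epsilon$, then $\gamma_i\ge\bar\gamma$ by the two cases above. Such a boost either stops the method or reaches $\Gamma\ge\bar\gamma+c\epsilon$, which implies~\eqref{eq:success}. So it is the last one. All earlier boosts have $\gamma_{i+1}\ge(1+c)\gamma_i$. Therefore
\[
\sum_i\gamma_i=\Oh(\bar\gamma),\qquad \sum_{i:\,\gamma_i<\epsilon}\gamma_i^2=\Oh(\epsilon^2).
\]
These boosts thus take $\Oh(N\ell)$ iterations and move the point by $\Oh(r)$, with constants independent of their number. Over such a distance, the Hessian changes by $\Oh(Lr)=\Oh(\chi^2)\epsilon/r\le\epsilon/(20r)$. Since $\bar w$ had curvature above $\bar\gamma/(4r)$ when the phase began, \eqref{eq:input} also holds for the next boost, if there is one. By induction it holds for all boosts, and the proof is complete.
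\end{proof}

\subsection{Worst-case iteration complexity}
To count the cycles, we need a lower bound on $\Psi$. Apply~\eqref{eq:taylor} to a step of length $r$ opposite to the gradient of a leading group. This gives $\fmin\le f(x)-r\Gamma(x)+\frac12\norm{\nabla^2f(x)}r^2+\frac L6r^3$, and hence
\begin{equation}\label{eq:psi}
\Psi(x)\ge\fmin-\epsilon r\Bigl(1+\frac r\epsilon\norm{\nabla^2f(x)}+\frac L\sigma\Bigr).
\end{equation}
The Hessian may grow during the run. The proof of our main result shows that the right-hand side still falls more slowly than $\Psi$.

\begin{theorem}\label{th:main}
Let $f$ satisfy~\eqref{eq:ass}, let $2\le q\le n$, and let $\epsilon,\sigma_0>0$. Set $\mu=\min\{q,n/q\}$ and $\bar\sigma=\max\{\sigma_0,L\}$. Then LBCN is a $\theta$-greedy $q$-block descent method with $\theta\ge\frac18\sqrt{q/n}$. It reaches $\norm{\nabla f(x_k)}<\epsilon$ for some
\[
k\le C\,\frac nq\left[\mu^{1/3}\left(\frac{\sqrt{\bar\sigma}\,\Delta}{\epsilon^{3/2}}+\frac{B_0}{\sqrt{\sigma_0\epsilon}}\right)+\mu\,\frac{\bar\sigma}{\sigma_0}\right],
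\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By the safeguards, a round moves the point by at most $C_1\ell^2r$. Suppose that $\sigma\ge L$. By Proposition~\ref{prop:hess}, the test in line~\ref{line:test} is never triggered, and throughout the round
\[
\norm{\tilde H-\nabla^2f(x)}\le(C_1+1)\ell^2\sigma r=(C_1+1)\chi^2\ell^2\epsilon/r\le\ell^2\epsilon/(2r).
\]
By Proposition~\ref{prop:cycle}, no cycle fails. So $\sigma$ is not doubled again, and $\sigma\le2\bar\sigma$ at all times.

Consider any finite initial part of the run. For $i=0,\dots,J$, let \textit{stage} $i$ consist of the $R_i$ rounds started with $\sigma_i=2^i\sigma_0$, and let $r_i=2^{-i/2}r_0$ be the corresponding radius. Let $\kappa_i$ be the maximum of $(r_i/\epsilon)\norm{\nabla^2f(x_k)}$ over the iterates of stage $i$, including its endpoints. Set $\kappa_{-1}=\sqrt2B_0r_0/\epsilon$.

Every round of a stage, except the last, consists of $\ell^2$ successful cycles. At the start of the stage, $\Psi\le f(x_0)$. So~\eqref{eq:success} and~\eqref{eq:psi} give
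\begin{equation}\label{eq:rounds}
c\,\ell^2(R_i-1)\le\frac\Delta{\epsilon r_i}+1+\kappa_i+\frac L{\sigma_i}.
\end{equation}
The test in line~\ref{line:test} is not triggered in these rounds. Hence the Hessian at the start of any of them differs from the Hessian at the start of the stage by at most $Lr_i+(C_1+1)\ell^2R_i\sigma_ir_i$. Every iterate of the stage lies within distance $2C_1\ell^2r_i$ of one of these starting points or of the start of the stage. Using $\sigma_ir_i^2=\chi^2\epsilon$, we obtain
\begin{equation}\label{eq:kappa}
\kappa_i\le\frac{\kappa_{i-1}}{\sqrt2}+\Oh(\chi^2)\,\ell^2\Bigl(R_i+\frac L{\sigma_i}\Bigr).
\end{equation}

Let $S=\ell^2\sum_iR_i$. Summing~\eqref{eq:kappa} gives $\sum_i\kappa_i=\Oh(B_0r_0/\epsilon+\chi^2S+\ell^2L/\sigma_0)$. Summing~\eqref{eq:rounds} and using $J+1=\Oh(\bar\sigma/\sigma_0)$, we get
\[
S\le\Oh\Bigl(\frac\Delta{\epsilon r_J}+\frac{B_0r_0}\epsilon+\ell^2\frac{\bar\sigma}{\sigma_0}\Bigr)+\Oh(\chi^2)\,S .
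\]
We now fix $\chi$ so small that the last term is at most $S/2$ and all earlier requirements are met. Since $r_J\ge\chi\sqrt{\epsilon/(2\bar\sigma)}$,
\[
S=\Oh\Bigl(\frac{\sqrt{\bar\sigma}\,\Delta}{\epsilon^{3/2}}+\frac{B_0}{\sqrt{\sigma_0\epsilon}}+\ell^2\frac{\bar\sigma}{\sigma_0}\Bigr).
\]
A round takes $\Oh(N\mu+N\ell^3)=\Oh(N\ell^3)$ iterations, so the total is $\Oh(N\ell S)$. This is the stated bound. It holds for every finite initial part of the run, so the method stops.
\end{proof}

When the constants of the problem are known, the bound can be expressed through
\[
E=\frac{\sqrt L\,\Delta}{\epsilon^{3/2}}+\frac{\sqrt{B_0\Delta}}\epsilon .
\]

\begin{corollary}\label{cor:tuned}
Let $\Delta>0$. With $\sigma_0=L+B_0\epsilon/\Delta$, LBCN takes $\Oh\bigl((n/q)(\mu^{1/3}E+\mu)\bigr)$ iterations. If an iteration may also read the $q$ full columns of the Hessian indexed by its block, the choice $\ell=1$ gives $\Oh\bigl((n/q)(E+1)\bigr)$ iterations.
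\end{corollary}
\begin{proof}
The first claim follows by substitution. In the second setting, the Hessian is collected in $N$ iterations, so the proof of Theorem~\ref{th:main} applies with $\mu$ replaced by $1$.
\end{proof}

Under the assumption of~\cite{cristofari} that $\norm{\nabla^2f}\le B$ on the initial level set, the bound proved there contains the term $\theta^{-2}B\Delta\epsilon^{-2}$. This is of order $(n/q)B\Delta\epsilon^{-2}$. The following variant improves on it with the same factor $n/q$, and it never collects the full Hessian. Its exponent is that of accelerated full-gradient methods~\cite{accel}.

\begin{corollary}\label{cor:free}
Suppose that $\norm{\nabla^2f(x)}\le B$ whenever $f(x)\le f(x_0)$, and that $\epsilon\le\min\{B^2/L,L\Delta/B\}$. Run consecutive cycles with $\sigma=L$, $\tilde H=0$ and $\ell=\lceil\sqrt{2Br/\epsilon}\,\rceil$. Then $\norm{\nabla f(x_k)}<\epsilon$ within $\Oh\bigl((n/q)B^{1/2}L^{1/4}\Delta\,\epsilon^{-7/4}\bigr)$ iterations.
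\end{corollary}
\begin{proof}
No cycle fails, by Proposition~\ref{prop:cycle}. Let $\kappa=B/\sqrt{L\epsilon}$. The condition on $\epsilon$ says that $1\le\kappa\le\sqrt L\Delta\epsilon^{-3/2}$. By~\eqref{eq:success} and~\eqref{eq:psi}, there are $\Oh(\sqrt L\Delta\epsilon^{-3/2})$ cycles. Each takes $\Oh(N\sqrt\kappa)$ iterations.
\end{proof}

\section{Lower bounds}\label{sec:lower}
The two results of this section use only the shape of the level sets. They apply to every method of the stated type, deterministic or randomized, whatever information it has on $f$. We write $t_+=\max\{t,0\}$.

\begin{theorem}\label{th:lower}
Let $1\le q\le n/2$, $B_0\ge0$ and $L,\Delta,\epsilon>0$ with $\sqrt L\Delta\epsilon^{-3/2}\ge10$. There is a function $f$ with $L$-Lipschitz Hessian, $f(0)-\inf f\le\Delta$ and $\norm{\nabla^2f(0)}=B_0$ for which every $q$-block descent method started at $x_0=0$ satisfies
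\[
\norm{\nabla f(x_k)}\ge\epsilon\qquad\forall k\le\Bigl\lfloor\frac n{2q}\Bigr\rfloor\Bigl\lfloor\frac E{60}\Bigr\rfloor .
\]
\end{theorem}
\begin{proof}
Let $u=(1,\dots,1)^T/\sqrt n$, $t=u^Tx$, $x_\perp=x-tu$ and $\bar t=\Delta/(4\epsilon)$. Define
\[
f(x)=\psi(t)+\frac{B_0}2\norm{x_\perp}^2+\frac L{18}\bigl(\norm x^3-\abs t^3\bigr),\qquad \psi(t)=-2\epsilon t+\frac L{18}(t-\bar t)_+^3 .
\]
The Hessian of $\norm x^3$ is $6$-Lipschitz~\cite[Lemma 5]{nesterov}, and so are those of $\abs t^3$ and $(t-\bar t)_+^3$. Thus $\nabla^2f$ is $L$-Lipschitz. Also $f(0)=0$, $\norm{\nabla^2f(0)}=B_0$, and $f\ge\psi\ge-\Delta/2-5\epsilon^{3/2}/\sqrt L\ge-\Delta$.

\textit{The gradient is large when $t\le\bar t$.} In this region,
\[
u^T\nabla f(x)=-2\epsilon+\tfrac L6\,t(\norm x-\abs t)\le-2\epsilon+\tfrac L{12}\norm{x_\perp}^2,\qquad
\norm{\nabla f(x)_\perp}\ge\tfrac L6\norm{x_\perp}^2 .
\]
The first estimate gives $\norm{\nabla f(x)}\ge\epsilon$ if $L\norm{x_\perp}^2\le12\epsilon$, and the second gives it otherwise.

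\textit{The level set is thin.} We have $\norm x^3-\abs t^3\ge\norm x\norm{x_\perp}^2$ and $\psi(t)\ge\max\{-2\epsilon\norm x,-\Delta\}$. So $f(x)\le0$ implies
\[
\norm{x_\perp}\le W:=\min\bigl\{6\sqrt{\epsilon/L},\sqrt{2\Delta/B_0}\bigr\},
\]
where the second entry is omitted if $B_0=0$.

\textit{Progress is slow.} Let $d$ be the displacement over at most $\lfloor n/(2q)\rfloor$ consecutive iterations. It has at most $n/2$ nonzero entries, so $(u^Td)^2\le\norm d^2/2$. Hence $\abs{u^Td}\le\norm{d_\perp}\le2W$. It follows that $u^Tx_k\le\bar t$ for all $k\le\lfloor n/(2q)\rfloor\lfloor\bar t/(2W)\rfloor$. Finally,
\[
\frac{\bar t}{2W}=\max\Bigl\{\frac{\sqrt L\Delta}{48\,\epsilon^{3/2}},\frac{\sqrt{B_0\Delta}}{8\sqrt2\,\epsilon}\Bigr\}\ge\frac E{60}.\qedhere
\]
\end{proof}

\begin{remark}
Let $2\le q\le n/2$ and $\sqrt L\Delta\epsilon^{-3/2}\ge60$. By Corollary~\ref{cor:tuned} and Theorem~\ref{th:lower}, the worst-case complexity of greedy block descent is $\Theta((n/q)E)$ when $q$ or $n/q$ is bounded. The same holds for all such $q$ when columns of the Hessian are available.
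\end{remark}

The last result explains why LBCN needs to pair arbitrary groups.

\begin{theorem}\label{th:single}
Let $n\ge2$, $\theta\in(0,1]$ and $\epsilon\in(0,1/4]$. There is a convex function $f$ with $1$-Lipschitz Hessian, $f(0)-\inf f\le1$ and $\norm{\nabla^2f}\le5$ on $\{f\le f(0)\}$ that has the following property. Every $\theta$-greedy block descent method that starts at $0$ and never puts the first two variables in the same block satisfies
\[
\norm{\nabla f(x_k)}\ge\epsilon\qquad\forall k\le\theta^2/(128\,\epsilon^2).
\]
This covers $q=1$ and, after relabeling, any fixed partition into at least two blocks.
\end{theorem}
\begin{proof}
Denote the first two variables by $t$ and $z$. Let $\bar t=1/(4\epsilon)$ and
\[
f(x)=\tfrac12\bigl(z-\tfrac\theta2t\bigr)^2-2\epsilon t+\tfrac16(t-\bar t)_+^3 .
\]
Then $\inf f=-\frac12-\frac83\epsilon^{3/2}\ge-1$, and $f(x)\le0$ implies $t-\bar t\le3$. The stated bounds on $f$ and its Hessian follow.

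For $t\le\bar t$, we have $\partial_tf+\frac\theta2\partial_zf=-2\epsilon$, so $\norm{\nabla f}\ge\epsilon$. Suppose that, at such a point, the block contains $t$ and hence not $z$. Then~\eqref{eq:greedy} gives $\theta\abs{\partial_zf}\le\abs{\partial_tf}$, and therefore $\abs{\partial_tf}\le4\epsilon$. Since $\partial_t^2f\ge\theta^2/4$, a change $h$ of $t$ that does not increase $f$ satisfies $\theta^2h^2/8\le4\epsilon\abs h$. Thus $t$ changes by at most $32\epsilon/\theta^2$ per iteration, and $t\le\bar t$ for all $k\le\theta^2/(128\epsilon^2)$.
\end{proof}

\section{Conclusions}\label{sec:concl}
With blocks of at least two variables, greedy block descent can make the full gradient smaller than $\epsilon$ in $\Oh(\epsilon^{-3/2})$ iterations. This improves the $\Oh(\epsilon^{-2})$ bound of~\cite{cristofari}, and it requires only a Lipschitz continuous Hessian and an objective bounded below. The exponent is optimal under these assumptions, and it cannot be reached with single variables or with a fixed partition.

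Two questions remain open. When both $q$ and $n/q$ are large and only block Hessians are available, our upper and lower bounds differ in their leading terms by the factor $\min\{q,n/q\}^{1/3}\le n^{1/6}$. We also do not know whether the exponent $3/2$ can be attained with as little linear algebra per iteration as in IBCN.

\appendix
\section{Properties of the Krylov subspace}\label{app:krylov}
\begin{proof}[End of the proof of Lemma~\ref{lem:target}]
Let $\tau\le1$ and let $V$ be flat. We must find $z\in V$ with $\norm z\le3\rho$ and $\norm{\nabla\bar Q(z)}\le\tau/2$.

\textit{The preconditioner.} By~\eqref{eq:input}, \eqref{eq:xi} and Lemma~\ref{lem:model},
\[
\norm{G-H}\le\frac{\ell^2\epsilon}{rb}+\xi\le800\ell^2\tau+\xi\le\omega .
\]
Hence $M\succeq H$, and clearly $M\succeq\omega I$. By~\eqref{eq:tr} and~\eqref{eq:flat}, $H\succeq-\Lambda I$ on $V$. Since $V$ contains an eigenvector for the smallest eigenvalue of $G$, that eigenvalue is at least $-\Lambda-\omega\ge-2\omega$. Therefore
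\begin{equation}\label{eq:MH}
\norm{M-H}\le\norm{G_+-G}+\norm{G-H}+\omega\le4\omega .
\end{equation}

\textit{The projected operator.} Let $z_0=M^{-1}\bar g$ and $\mathcal K=\operatorname{span}\{(M^{-1}H)^iz_0:0\le i\le6\ell\}\subseteq V$. Equip $\mathcal K$ with the inner product $\langle y,z\rangle_M=y^TMz$, and note that $\norm z_M^2\ge\omega\norm z^2$. Let $A$ be the self-adjoint operator on $\mathcal K$ defined by $\langle y,Az\rangle_M=y^THz$. Set
\[
\zeta=\frac\Lambda\omega=\frac3{400\ell^2},\qquad D=A+2\zeta I .
\]
The spectrum of $A$ lies in $[-\zeta,1]$, so that of $D$ lies in $[\zeta,1+2\zeta]$. By~\eqref{eq:flat}, $\langle z_0,z\rangle_M+\frac12\langle z,Dz\rangle_M\ge-\delta$ for all $z\in\mathcal K$. Minimizing over $z$ gives
\begin{equation}\label{eq:inv}
\langle z_0,D^{-1}z_0\rangle_M\le2\delta=\Lambda\rho^2 .
\end{equation}

\textit{A residual polynomial.} We use the classical Chebyshev-type polynomial $\pi$ of degree $6\ell$ given by
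\[
\pi\bigl((1+2\zeta)\sin^2\vartheta\bigr)=\frac{\sin((12\ell+1)\vartheta)}{(12\ell+1)\sin\vartheta}.
\]
It satisfies $\pi(0)=1$. On $[0,1+2\zeta]$, it also satisfies $\abs{\pi(t)}\le1$ and $t\,\pi(t)^2\le(1+2\zeta)/(12\ell+1)^2\le\zeta$. Define
\[
z_1=-D^{-1}(I-\pi(D))z_0,\qquad z_2=M^{-1}\nabla\bar Q(z_1).
\]
The vector $z_1$ is a polynomial of degree $6\ell-1$ in $A$ applied to $z_0$, so $Az_1=M^{-1}Hz_1$. It follows that
\[
z_2=z_0+Az_1=\pi(D)z_0-2\zeta z_1\in\mathcal K .
\]
By~\eqref{eq:inv} and the bounds on $\pi$,
\[
\norm{z_1}_M^2\le4\Lambda\rho^2/\zeta=4\omega\rho^2,\qquad \norm{\pi(D)z_0}_M^2\le\zeta\Lambda\rho^2=\omega\zeta^2\rho^2 .
\]
Hence $\norm{z_1}\le2\rho$ and $\norm{z_2}\le5\zeta\rho\le\rho$. The vector $z=z_1-z_2\in V$ thus has $\norm z\le3\rho$. Finally, $\nabla\bar Q(z)=(M-H)z_2$, and~\eqref{eq:MH} gives
\[
\norm{\nabla\bar Q(z)}\le20\,\omega\zeta\rho=20\Lambda\rho=\tau/2 .\qedhere
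\]
\end{proof}

\end{document}
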